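\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\tr}{tr}

\title{Limits of discrepancy-based early stopping for kernelized\\ spectral filter algorithms in random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

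\begin{document}
\maketitle

\begin{abstract}
We study how closely a stopping rule for kernel gradient descent, or a parameter choice for Tikhonov regularization, can approach the oracle prediction risk if it sees the sample only through the empirical risk. Such rules include the discrepancy principle, its smoothed versions and generalized cross-validation. Consider arbitrary design distributions and regression functions in the unit ball of the reproducing kernel Hilbert space. For an explicit bounded continuous kernel, we prove that every such rule exceeds the oracle risk (increased by $1/n$) by a factor $n^{1/4}$ in the worst case, up to logarithms. A multiscale discrepancy principle attains this factor, again up to logarithms, for every bounded continuous kernel. We also find the exponent of the optimal additive remainder over a range of source and capacity conditions. One further statistic of the design, which the empirical risk does not determine, reduces the factor $n^{1/4}$ to $O(\log n)$. The lower bounds use compound Poisson designs whose empirical covariance operators have nearly the same law, although their population covariance operators are very different.
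\end{abstract}

\section{Introduction}

\subsection{State-of-the-art}

An iterative learning algorithm has to be stopped, and the natural benchmark for a stopping rule is the iteration with the smallest risk. The discrepancy principle (DP) stops when the training error reaches the noise level. Blanchard, Hoffmann and Rei\ss{} \cite{BHRa,BHRb} analyzed it in Gaussian sequence models. Smoothing the residuals beforehand was studied in \cite{BM,St}.

Celisse and Wahl \cite{CW} brought the DP and a smoothed version (SDP) to kernel regression. In fixed design, and under a bound on the effective rank, they compare these rules with the oracle risk itself \cite[Theorems 1 and 2]{CW}. They then pass to random design by a change-of-norm argument. In this step the benchmark becomes the upper bound $\min_t\{t^{-2r}+\cN(t)/n\}$, where $r$ is the smoothness and $\cN$ the effective dimension \cite[Theorems 3--6]{CW}. Their results for the SDP still assume a bounded effective rank. Nguyen and M\"ucke \cite{NM} recently obtained minimax rates for all $r\ge1/2$ by using many smoothing levels at once.

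These results leave open how far the transfer from fixed to random design can go. Could a better smoother, threshold or emergency stop compete with the \emph{oracle prediction risk}, without a condition on the effective rank?

\subsection{Contributions}

We answer this question for all rules that depend on the sample only through the empirical risk, viewed as a function on the reproducing kernel Hilbert space. We call them \emph{discrepancy-based}. Our lower bounds hold for one explicit kernel and Gaussian noise. Our upper bounds hold for all bounded continuous kernels and sub-Gaussian noise of known variance.

First, we prove a lower bound on the trade-off between the leading factor and the remainder in any oracle inequality for such a rule (Theorem~\ref{thm:lower}). On the unit ball of the Hilbert space, and up to logarithms, a constant factor forces a remainder $n^{-2/3}$, and the ratio to the oracle risk plus $1/n$ is at least $n^{1/4}$. This ratio also occurs along a subsequence for a single distribution (Theorem~\ref{thm:fixed}).

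Second, we construct discrepancy-based rules that attain these exponents (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sharp}). Under the effective rank assumption of \cite{CW} the polynomial loss disappears.

Third, we show that the empirical risk lacks only one number, the out-of-sample variance at the emergency stop. Estimating it from off-diagonal blocks of the kernel matrix removes the polynomial loss for every design (Theorem~\ref{thm:cross}).

\subsection{Outline}

Section~\ref{sec:setting} describes the model, the class of rules and related work. The lower bounds are stated in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. They are proved in Sections~\ref{sec:prooflower} and~\ref{sec:proofupper}. The appendix states the probabilistic results that we quote.

\section{Spectral filters and discrepancy-based rules}\label{sec:setting}

\subsection{Regression model and reproducing kernel}

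We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\epsilon$ and $X$ has law $\rho$ on $\mathcal X\subseteq\mathbb R^d$. Let $k$ be a continuous positive semidefinite kernel with $k(x,x)\le1$, let $\cH$ be its reproducing kernel Hilbert space, and put $k_x=k(x,\cdot)$.

We write $L_\rho$ for the integral operator of $k$ on $L^2(\rho)$ and $\Sigma=\E[k_X\otimes k_X]$ for the covariance operator, with eigenvalues $\lambda_j$. The sampling operator is $S_nh=(h(X_i))_{i\le n}$, where $\mathbb R^n$ carries the norm $\|y\|_n^2=n^{-1}\sum_iy_i^2$. The operators $\Sigma_n=S_n^*S_n$ and $K_n=S_nS_n^*$ have the same positive eigenvalues $\hat\lambda_j$. The vectors of responses, errors and values $f(X_i)$ are $\Y$, $\be$ and $\f$. The effective dimension is $\cN(t)=\tr(\Sigma(\Sigma+t^{-1})^{-1})$, and $\cN_n(t)$ is its analogue for $\Sigma_n$.

Fix $A,L\ge1$. For $0<r\le1$ and $\alpha\ge1$, let $\cP(r,\alpha)$ be the set of laws of $(X,Y)$ such that
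\begin{align}
&\E(\epsilon|X)=0,\quad \E(\epsilon^2|X)=1,\quad \E(|\epsilon|^m|X)^{1/m}\le A\sqrt m\ \text{ for all }m\ge1,\tag{\textbf{SubGN}}\label{SubGN}\\
&f=L_\rho^r\phi\ \text{ with }\|\phi\|_\rho\le1,\quad\text{and}\quad |f|\le1\ \ \rho\text{-a.s.},\tag{\textbf{SC}}\label{SC}\\
&\cN(t)\le Lt^{1/\alpha}\ \text{ for all }t>0.\tag{\textbf{Cap}}\label{Cap}
\end{align}
For $\alpha=1$, Condition \eqref{Cap} always holds. Hence $\cP(1/2,1)$ allows every design and every $f$ in the unit ball of $\cH$. At one place we use the effective rank assumption of \cite{CW}. With the eigenvalues in decreasing order, it reads
\begin{equation}
\sum_{j>m}\lambda_j\le E'(m\vee1)\lambda_{m+1}\quad\text{for all }m\ge0.\tag{\textbf{EffRank}}\label{EffRank}
\end{equation}

\subsection{Spectral filter learning algorithms}

\begin{definition}[Regularizer]
Let $g_t(\lambda)$ be measurable in $(\lambda,t)\in(0,1]\times[0,\infty)$ and non-decreasing in $t$. Put $h_t(\lambda)=\lambda g_t(\lambda)$, $h_t(0)=0$ and $r_t=1-h_t$. We call $g$ a regularizer with qualification $q\ge1$ if, for constants $0<b\le1\le B$ and $Q>0$,
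\begin{equation}
b(1\wedge\lambda t)\le h_t(\lambda)\le1\wedge B\lambda t,\qquad r_t(\lambda)\le Q(\lambda t)^{-q}.\tag{\textbf{Filt}}\label{Filt}
\end{equation}
The associated estimators are $\hat f^{(t)}=g_t(\Sigma_n)S_n^*\Y$, $t\ge0$.
\end{definition}

Tikhonov regularization has qualification $q=1$. Showalter's method and gradient descent with a constant step size in $(0,1)$, interpolated as in \cite{CW}, have every qualification.

A rule $\tau$ is a possibly randomized statistic with values in $[0,\infty)$. Its prediction risk and the oracle risk are
\[
\cR_n(\tau)=\E\|f-\hat f^{(\tau)}\|_\rho^2,\qquad \cR_n^*=\inf_{t\ge0}\cR_n(t).
\]

\subsection{Discrepancy-based stopping rules}

The squared discrepancy of $h\in\cH$ is
\[
\|\Y-S_nh\|_n^2=\langle\Sigma_nh,h\rangle_\cH-2\langle S_n^*\Y,h\rangle_\cH+\|\Y\|_n^2 .
\]
Knowing it for all $h$ is equivalent to knowing its three coefficients.

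\begin{definition}[Discrepancy-based rule]
A rule is \emph{discrepancy-based} if it is a measurable function of $(\Sigma_n,S_n^*\Y,\|\Y\|_n^2)$ and of an independent random variable.
\end{definition}

Such a rule may inspect the whole path and may depend on $n$, $r$, $\alpha$ and the noise law. Its computational cost is unrestricted.

\begin{example}
Let $\tau$ be a function of $(K_n,\Y)$ that is unchanged under $(K_n,\Y)\mapsto(OK_nO^T,O\Y)$ for all orthogonal matrices $O$. Then $\tau$ depends only on the spectrum of $K_n$ and on the squared norms of the projections of $\Y$ onto its eigenspaces. For an eigenvalue $\lambda>0$ this squared norm is $\lambda^{-1}\|\1_{\{\lambda\}}(\Sigma_n)S_n^*\Y\|_\cH^2$, and all of them sum to $\|\Y\|_n^2$. So $\tau$ is discrepancy-based.

This covers the DP, the SDP with any smoothing filter, the data-driven emergency stop of \cite{CW}, and the rule of \cite{RWY}. It also covers Mallows' $C_p$, generalized cross-validation (GCV), marginal likelihood, and Lepskii's method in empirical norms. Hold-out and leave-one-out cross-validation are not covered.
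\end{example}

\subsection{Oracle inequalities in related works}

In fixed design, being discrepancy-based costs nothing. Indeed, $C_p$ attains a constant multiple of the oracle risk plus $O(1/n)$ over any ordered family of smoothers \cite{Kn}. The lower bounds of \cite{BHRa} concern rules that discover the singular vectors one after another, and those of \cite{St} concern particular smoothed rules. They do not apply to arbitrary rules with access to the full spectral decomposition.

GCV was introduced as a rotation-invariant form of leave-one-out cross-validation \cite{GHW}. For ridge regression it tracks the prediction risk in proportional random matrix models \cite{HMRT}. It is inconsistent as a risk estimate for gradient descent \cite{PWT} and for certain dependent or heavy-tailed designs \cite{LLS}. The latter work repairs GCV for right-rotationally invariant designs, using the spectrum and the training errors. These two papers are the closest negative results known to us, and both concern one particular criterion. We know of no earlier lower bound covering all discrepancy-based rules.

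\subsection{Further notation}

The letters $c,C,n_0$ denote positive constants that depend only on $A,L,b,B,Q,q,r,\alpha$, and $c,C$ may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$, and we assume throughout that $n\ge n_0$. For $\Lambda\ge1$ put
\[
\psi_n(\Lambda,\gamma)=\big(n^{3-1/\alpha}\Lambda^{\gamma}\big)^{-\frac r{r+1}},\qquad
\gamma_\infty=3-\frac2\alpha,\qquad \gamma_q=\gamma_\infty+\frac1q\Big(1-\frac1\alpha\Big),\qquad
\varepsilon_n=\Big(\frac{\log n}n\Big)^{2r\wedge1}.
\]

\section{Lower bounds: Random design}\label{sec:lower}

\subsection{Main results}

The lower bounds use the continuous kernel
\[
k_0(x,y)=\sin(\pi x)\sin(\pi y)\,\1\{\lfloor x\rfloor=\lfloor y\rfloor\},\qquad x,y\in[0,\infty).
\]
The smallest remainder with which a rule $\tau$ satisfies an oracle inequality with leading factor $\Lambda$ is
\[
\Delta_n(\tau,\Lambda)=\sup_{\cP(r,\alpha)}\big\{\cR_n(\tau)-\Lambda\cR_n^*\big\}.
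\]

\begin{thm}\label{thm:lower}
Let $k=k_0$, $0<r\le1$ and $\alpha\ge1$, and let $g$ be a regularizer with qualification $q\ge1$. Then every discrepancy-based rule $\tau$ satisfies, for every $\Lambda\ge1$,
\[
\Delta_n(\tau,\Lambda)\ge c\,\frac{\psi_n(\Lambda,\gamma_q)}{\log n}-\Lambda n^{-(2r\wedge1)} .
\]
This remains true if the noise is restricted to be standard Gaussian and independent of $X$.
\end{thm}

The unfavorable distribution in Theorem~\ref{thm:lower} changes with $n$. The next result shows that the loss persists for a fixed distribution.

\begin{thm}\label{thm:fixed}
Let $k=k_0$, let $g$ be a regularizer, and let $(\tau_n)$ be a sequence of discrepancy-based rules. Then there are a design $\rho$ and a function $f$ with $\|f\|_\cH\le1$ such that, under standard Gaussian noise,
\[
\cR_n(\tau_n)\ge\frac{n^{1/4}}{(\log n)^3}\Big(\cR_n^*+\frac1n\Big)\qquad\text{for infinitely many }n.
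\]
\end{thm}

Both theorems are proved in Section~\ref{sec:prooflower}.

\subsection{Discussion}

Here is the idea for $r=1/2$ and $\alpha=1$, ignoring logarithms. Let $f$ be an eigenfunction with eigenvalue $\lambda$ and $\|f\|_\rho^2=\lambda$. Stopping before time $1/\lambda$ costs $\lambda$. Suppose that $\Sigma_n$ also has about $n$ eigenvalues of size $1/n$, whose directions carry only noise.

If future points almost never fall in these directions, then running past time $1/\lambda$ is harmless and the oracle risk is $1/n$. If future points do fall there, then it costs $(n\lambda)^{-2}$, while the oracle risk is at most $\lambda$. A rule that cannot tell the two cases apart loses a factor $n\lambda\wedge n^{-2}\lambda^{-3}$, which is $n^{1/4}$ at $\lambda=n^{-3/4}$.

The harmlessness of long flat tails is familiar from benign overfitting \cite{BLLT}. What we add is that it cannot be read off from $\Sigma_n$, because several short feature vectors in one direction leave the same trace as a single long one.

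The proof of Theorem~\ref{thm:lower} has two further consequences.
\begin{itemize}
\item The competing distributions share the same $f\in\cH$. So the theorem also holds for rules that are told $f$, and in particular for the fixed-design oracle. Imitating this oracle more accurately cannot remove the loss.
\item The construction uses at most $Cn\Lambda^3$ orthogonal features. So the theorem also holds for the linear kernel on the unit ball of $\mathbb R^d$ with $d\ge Cn\Lambda^3$. It then applies to every way of tuning ridge regression from $\mathbf X^T\mathbf X$, $\mathbf X^T\Y$ and $\Y^T\Y$, where $\mathbf X$ is the design matrix.
\end{itemize}

\section{Oracle inequalities: Random design}\label{sec:upper}

\subsection{A multiscale discrepancy principle}

We use the emergency stop $T=c_0n/\log n$ of \cite{CW}, with a small absolute constant $c_0$. Put
\[
\TT=\{2^{-i}T:i\ge0\}\cap[1,T],\qquad \Pi=\1_{[1/T,\infty)}(K_n),\qquad d_n(t)=\sum_{\hat\lambda_j\ge1/T}(1\wedge t\hat\lambda_j)^2 .
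\]
Given a statistic $\hat G\ge0$ of the design, define the variance proxy
\[
\hat v_t=\frac1n\Big(d_n(t)+\frac{t^2}{T^2}\hat G+\log n\Big)
\]
and the rule
\begin{equation}\label{eq:rule}
\tau[\hat G]=\min\big\{t\in\TT:\ \|\Pi h_u(K_n)(\Y-S_n\hat f^{(t)})\|_n^2\le\kappa\hat v_u\ \text{ for all }u\in\TT\text{ with }u>t\big\}.
\end{equation}
Here $\kappa\ge1$ is a fixed, sufficiently large constant depending only on $A$ and $B$. The point $t=T$ always qualifies.

Testing at all later scales is the device of Lepskii's method \cite{BMM} and of the multiscale SDP of \cite{NM}. The new element in \eqref{eq:rule} is the treatment of the eigenvalues below $1/T$. They are removed from the residual and enter only through $\hat G$.

\subsection{Main results}

\begin{thm}\label{thm:upper}
Let $k$ be a continuous kernel with $k(x,x)\le1$, let $g$ be a regularizer, and let $\Lambda\ge1$. The rule $\tau_\Lambda=\tau[\cN_n(T)/\Lambda]$ is discrepancy-based and does not depend on $r$ or $\alpha$. On $\cP(r,\alpha)$ it satisfies
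\[
\cR_n(\tau_\Lambda)\le C\Lambda(\cR_n^*+\varepsilon_n)+C\,\psi_n(\Lambda,\gamma_\infty)\log n .
\]
If in addition \eqref{EffRank} holds, then $\cR_n(\tau_1)\le C(\cR_n^*+\varepsilon_n)$, where $C$ also depends on $E'$.
\end{thm}

To compare this with Theorem~\ref{thm:lower}, let
\[
\Delta_n(\Lambda)=\inf_\tau\Delta_n(\tau,\Lambda),\qquad
\Gamma_n=\inf_\tau\sup_{\cP(r,\alpha)}\frac{\cR_n(\tau)}{\cR_n^*+1/n},
\]
where both infima run over discrepancy-based rules.

\begin{corollary}\label{cor:sharp}
Let $k=k_0$, let $g$ be a regularizer, and put $x=r(2-1/\alpha)$.
\begin{enumerate}
\item[(i)] Suppose that $2r+1/\alpha>1$ and $x<1$. For every sufficiently large constant $\Lambda$,
\[
\Delta_n(\Lambda)=n^{-\frac{r(3-1/\alpha)}{r+1}+o(1)}.
\]
\item[(ii)] Suppose that $r\ge1/2$ and $x<1$. If $\alpha=1$, or if $g$ has every qualification, then
\[
\Gamma_n=n^{\frac{1-x}{1+2x}+o(1)}.
\]
For $r=1/2$ and $\alpha=1$ we have $c\,n^{1/4}/\log n\le\Gamma_n\le Cn^{1/4}\log n$.
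\item[(iii)] If $x\ge1$, then $\Gamma_n\le C\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the assumptions say that $r(3-1/\alpha)/(r+1)<2r\wedge1$. So $\psi_n$ dominates the other remainders in Theorem~\ref{thm:lower} and in Theorem~\ref{thm:upper} applied to $\tau_1$.

For $r\ge1/2$, Theorem~\ref{thm:upper} gives $\Gamma_n\le C(\Lambda+n\psi_n(\Lambda,\gamma_\infty))\log n$. The choice $\Lambda=1\vee n^{(1-x)/(1+2x)}$ proves (iii) and the upper bounds in (ii). Conversely, suppose that a rule has worst-case ratio at most $\Lambda\ge1$. Then $\Delta_n(\tau,\Lambda)\le\Lambda/n$, and Theorem~\ref{thm:lower} gives
\[
\Lambda^{1+r+r\gamma_q}\ge c\,n^{1-x}(\log n)^{-1-r}.
\]
Finally, $1+r+r\gamma_\infty=1+2x$, and $\gamma_q$ equals $\gamma_\infty$ if $\alpha=1$ and tends to it as $q\to\infty$.
\end{proof}

For gradient descent and $r=1/2$, the optimal ratio is therefore $n^{1/(6\alpha-2)+o(1)}$. It is polynomial for every $\alpha$.

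We now leave the class of discrepancy-based rules. Take three disjoint blocks $I_1,I_2,I_3$ of $m=\lfloor n/3\rfloor$ indices, with empirical covariance operators $\Sigma^{(1)},\Sigma^{(2)},\Sigma^{(3)}$. Put $R_3=(\Sigma^{(3)}+T^{-1})^{-1}$ and
\[
\hat G_\times=\tr\big(\Sigma^{(1)}R_3\Sigma^{(2)}R_3\big)=T^2\big\|K_{12}-K_{13}(K_{33}+T^{-1})^{-1}K_{32}\big\|_{\mathrm{HS}}^2,
\]
where $K_{ll'}=(k(X_i,X_j)/m)_{i\in I_l,j\in I_{l'}}$. The estimators $\hat f^{(t)}$ still use the whole sample.

\begin{thm}\label{thm:cross}
Let $k$ be a continuous kernel with $k(x,x)\le1$, and let $g$ be a regularizer. On $\cP(r,1)$,
\[
\cR_n(\tau[\hat G_\times])\le C(\cR_n^*+\varepsilon_n).
\]
In particular, for $r\ge1/2$ this risk is at most $C(\cR_n^*+1/n)\log n$.
\end{thm}

\subsection{Discussion}

The random design bounds of \cite{CW} use a different benchmark and are not contradicted. Theorem~\ref{thm:lower} says how far they can be sharpened toward the oracle. For example, take $\alpha=1$ and $r<1/3$. Without a condition such as \eqref{EffRank}, no discrepancy-based rule combines a constant leading factor with the remainder $n^{-1/2}$ of \cite[Theorem 1]{CW}.

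Our results have the following limits.
\begin{itemize}
\item Logarithmic gaps remain. For finite qualification and $\alpha>1$, the powers of $\Lambda$ in Theorems~\ref{thm:lower} and~\ref{thm:upper} also differ.
\item The construction uses feature vectors of varying length. We do not know whether the same exponents occur for translation-invariant kernels.
\item The lower bounds concern the choice of $t$ on a path satisfying \eqref{Filt}. They do not apply to filters that discard small eigenvalues.
\item Like the SDP, the rule \eqref{eq:rule} uses spectral information up to the emergency stop. We claim no computational saving.
\end{itemize}

\section{Proofs for the lower bounds}\label{sec:prooflower}

\subsection{A diagonal model}

For $k_0$, the functions $e_j(x)=|\sin\pi x|\1_{[j,j+1)}(x)$ form an orthonormal basis of $\cH$, and $k_x=|\sin\pi x|\,e_{\lfloor x\rfloor}$. We may therefore specify a design as a distribution of $k_X$ on $\{se_j:0\le s\le1,\ j\ge0\}$. We call $\PP(k_X\ne0)$ its \emph{active mass}.

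Both $\Sigma$ and $\Sigma_n$ are diagonal in this basis. In this section $\lambda_j$ and $\hat\lambda_j$ denote their entries on the axis $e_j$, and the noise is standard Gaussian. For $f=\sum_j\theta_je_j\in\cH$, the $j$th coordinate of $S_n^*\Y$ is $\hat\lambda_j\theta_j+(\hat\lambda_j/n)^{1/2}\xi_j$. The $\xi_j$ are independent standard Gaussian variables, independent of the design. Hence, simultaneously for all $t$,
\begin{equation}\label{eq:loss}
\|f-\hat f^{(t)}\|_\rho^2=\sum_j\lambda_j\Big(r_t(\hat\lambda_j)\theta_j-g_t(\hat\lambda_j)(\hat\lambda_j/n)^{1/2}\xi_j\Big)^2,
\end{equation}
where the noise term is zero if $\hat\lambda_j=0$.

\begin{lemma}\label{lem:suff}
For fixed $f\in\cH$, the conditional law of $(S_n^*\Y,\|\Y\|_n^2)$ given the design depends only on $\Sigma_n$.
\end{lemma}

\begin{proof}
Given the design, $S_n^*\Y$ has law $N(\Sigma_nf,\Sigma_n/n)$. The projection of $\Y$ onto the range of $S_n$ has squared norm $\langle\Sigma_n^+S_n^*\Y,S_n^*\Y\rangle_\cH$, where $\Sigma_n^+$ is the pseudo-inverse. Since $\f$ lies in this range, the rest of $n\|\Y\|_n^2$ is an independent chi-square variable with $n-\operatorname{rank}\Sigma_n$ degrees of freedom.
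\end{proof}

The next lemma is the classical infinite divisibility of an exponential law with an added atom at zero; see \cite{Ste}. For $0<\zeta\le1/2$ define
\[
m_\zeta(dw)=\frac{e^{-w}-e^{-w/(1-\zeta)}}{w}\,dw,\qquad w>0 .
\]

\begin{lemma}\label{lem:levy}
The density of $m_\zeta$ is at most $2\zeta e^{-w}$, and $\int w\,m_\zeta(dw)=\zeta$. The sum of the points of a Poisson process with intensity $m_\zeta$ has law $(1-\zeta)\delta_0+\zeta\operatorname{Exp}(1)$.
\end{lemma}

\begin{proof}
The first two claims follow from $1-e^{-y}\le y$ and direct integration. We have $\int_0^\infty(1-e^{-sw})e^{-yw}w^{-1}dw=\log(1+s/y)$ for $y>0$. So the Laplace transform of the sum is
\[
\exp\Big(-\int(1-e^{-sw})\,m_\zeta(dw)\Big)=\frac{1+(1-\zeta)s}{1+s}=1-\zeta+\frac\zeta{1+s}.\qedhere
\]
\end{proof}

Given that the sum is positive, its law does not depend on $\zeta$. This is what hides the rate at which a direction is visited.

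\subsection{Diffuse and concentrated designs}

Put $\ell=\log n$ and $\nu=1/(n\ell)$. Take positive parameters $p,\lambda,a,\eta$ and an integer $D$ with
\begin{equation}\label{eq:param}
p\le\frac1{100},\qquad \frac1n\le\lambda\le p,\qquad a^2\le p,\qquad \eta\le\frac12,\qquad N:=\eta D\le pn .
\end{equation}
We start from a \emph{background} $(\rho_*,f_*)$ that uses finitely many axes and has active mass at most $1/100$. It is needed only for Theorem~\ref{thm:fixed}. Choose $D+1$ other axes, relabel them $0,\dots,D$, and set
\[
f=f_*+a\lambda^{-1/2}e_0 .
\]
For $J\subseteq\{1,\dots,D\}$, the design $\rho_{J,\zeta}$ is obtained from $\rho_*$ by moving mass from the origin as follows.
\begin{itemize}
\item Mass $p$ is placed at $(\lambda/p)^{1/2}e_0$.
\item For each $j\in J$, the measure $n^{-1}\1\{w\le\ell\}\,m_\zeta(dw)$ is placed at the points $(w/\ell)^{1/2}e_j$.
\end{itemize}
The \emph{diffuse} design has $J=\{1,\dots,D\}$ and $\zeta=\eta$. The \emph{concentrated} designs have $N\le|J|\le4N$ and $\zeta=1/2$.

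In all cases $2\zeta|J|\le4N$. By Lemma~\ref{lem:levy}, the moved mass is at most $5p$, and the active mass is at most $0.06$. Also $\int_\ell^\infty w\,m_\zeta(dw)\le2\zeta(\ell+1)/n\le\zeta/2$, so that
\begin{equation}\label{eq:eig}
\lambda_0=\lambda,\qquad \nu\zeta/2\le\lambda_j\le\nu\zeta\quad(j\in J).
\end{equation}
Finally, put
\[
v=\frac{N\nu^2}{n\lambda^2}.
\]

\begin{lemma}\label{lem:oracle}
Under the diffuse design and under each concentrated design, the contribution of the axes $0,\dots,D$ to $\cR_n(t)$ is at most
\[
a^2\big(1\wedge C(t\lambda)^{-2q}\big)+\frac6n+2B^2\zeta(t\lambda)^2v .
\]
\end{lemma}

\begin{proof}
We take expectations in \eqref{eq:loss}. Write $\hat\lambda_0=\lambda N_0/(np)$ with $N_0\sim\operatorname{Bin}(n,p)$. Chebyshev's inequality gives $\PP(\hat\lambda_0<\lambda/2)\le4/(np)$. By \eqref{Filt} and $a^2\le p$, the squared bias on axis $0$ is at most $a^2(1\wedge C(t\lambda)^{-2q})+4/n$. The variance on this axis is at most
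\[
p\,\E[\1\{N_0>0\}/N_0]\le2p\,\E[1/(N_0+1)]\le2/n.
\]
Since $g_t\le Bt$, an axis $j\in J$ contributes at most $B^2t^2\lambda_j^2/n$. It remains to use $\sum_{j\in J}\lambda_j^2\le|J|\zeta^2\nu^2\le2\zeta N\nu^2$.
\end{proof}

\begin{proposition}\label{prop:two}
There are constants $c_1\le1$ and $C_1$ with the following property. If \eqref{eq:param} holds and $N\wedge na^2\ge C_1$, then for every discrepancy-based rule $\tau$ at least one of the following is true.
\begin{enumerate}
\item[(a)] Under the diffuse design, $\|f-\hat f^{(\tau)}\|_\rho^2\ge a^2/4$ with probability at least $1/5$.
\item[(b)] Under some concentrated design, $\|f-\hat f^{(\tau)}\|_\rho^2\ge c_1v$ with probability at least $1/5$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Poissonization.} Fix one of the designs. By Lemma~\ref{lem:BH}, the non-zero vectors among $k_{X_1},\dots,k_{X_n}$ can be coupled with a Poisson process of the same intensity, with failure probability at most $0.06$. On each axis $j\in J$, add an independent Poisson process of values $w>\ell$ with intensity $m_\zeta$. The probability that any point is added is at most $2\zeta|J|e^{-\ell}\le0.04$.

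Thus $\Sigma_n$ agrees with a diagonal operator $\widetilde\Sigma$ with probability at least $0.9$, and the entries of $\widetilde\Sigma$ are independent. By Lemma~\ref{lem:levy}, its entry on an axis $j\in J$ is $\nu$ times a variable with law $(1-\zeta)\delta_0+\zeta\operatorname{Exp}(1)$. The laws of its entries on axis $0$ and on the background do not depend on $(J,\zeta)$.

\textbf{Mixing.} Let $J$ contain each index independently with probability $2\eta$, and take $\zeta=1/2$. Then the entries of $\widetilde\Sigma/\nu$ on the axes $1,\dots,D$ are independent with law $(1-\eta)\delta_0+\eta\operatorname{Exp}(1)$. So $\widetilde\Sigma$ has exactly the same law as for the diffuse design.

By Chebyshev's inequality, conditioning on $N\le|J|\le4N$ changes this law by at most $2/N\le0.02$ in total variation. The laws of $\Sigma_n$ under the diffuse design and under the resulting mixture of concentrated designs are therefore at distance at most $0.22$. By Lemma~\ref{lem:suff}, the same holds for the laws of $\tau$.

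Put $t_1=1/(8B\lambda)$. Either $\PP(\tau\le t_1)\ge0.38$ under the diffuse design, or $\PP(\tau>t_1)\ge0.4$ under some concentrated design.

\textbf{Stopping early.} Consider the first case. Since $np\ge C_1$, we have $\hat\lambda_0\le2\lambda$ and $|\xi_0|\le4$ with probability at least $0.9$. On this event, for all $t\le t_1$,
\[
r_t(\hat\lambda_0)\ge\frac34,\qquad g_t(\hat\lambda_0)(\hat\lambda_0/n)^{1/2}|\xi_0|\le(n\lambda)^{-1/2}\le\frac{a}{4\sqrt\lambda},
\]
where we used $na^2\ge16$. The term $j=0$ of \eqref{eq:loss} is then at least $a^2/4$, which gives (a).

\textbf{Stopping late.} Consider the second case. Call $j\in J$ good if the $j$th entry of $\widetilde\Sigma$ lies in $[\nu,2\nu]$ and $|\xi_j|\ge1$. These events are independent, and each has probability $\frac12(e^{-1}-e^{-2})\PP(|\xi_j|\ge1)>0.03$. For $C_1$ large, with probability at least $0.8$ we have $\Sigma_n=\widetilde\Sigma$ and at least $N/100$ good indices.

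For a good index, $t_1\hat\lambda_j\le1$ because $\lambda\ge\nu$. Hence $g_t(\hat\lambda_j)\ge bt_1$ for all $t\ge t_1$. By \eqref{eq:eig}, its term in \eqref{eq:loss} is at least $b^2t_1^2\nu^2/(4n)$. Summing over the good indices gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\rho_*=\delta_0$, $f_*=0$ and $p=1/100$. With a small constant $c_2\le1/2$ chosen below, put
\[
\eta=c_2\Lambda^{-2-1/q},\qquad D=\lfloor p(n/\eta)^{1/\alpha}\rfloor,\qquad a=\lambda^r,
\]
and define $\lambda$ by $c_1v=10\Lambda a^2$. This means $\lambda^{2r+2}=c_1N\nu^2/(10n\Lambda)$. Since $N\asymp n^{1/\alpha}\eta^{1-1/\alpha}$,
\[
a^2\asymp\big(n^{3-1/\alpha}\Lambda^{\gamma_q}\ell^2\big)^{-\frac r{r+1}}\ge\frac{\psi_n(\Lambda,\gamma_q)}{\log n}.
\]
We always have $\Delta_n(\tau,\Lambda)\ge0$, because $\cR_n^*=0$ for $f=0$. By taking $c$ small in the theorem, we may therefore assume that
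\begin{equation}\label{eq:nontrivial}
a^2\ge C_3\Lambda n^{-(2r\wedge1)}
\end{equation}
for a large constant $C_3\ge C_1\vee1$.

We check the hypotheses of Proposition~\ref{prop:two}. We have $N\le pn^{1/\alpha}\le pn$, and so $\lambda^{2r+2}\le n^{-2}$. This gives $\lambda\vee a^2\le p$ for $n\ge n_0$. By \eqref{eq:nontrivial}, $\lambda\ge1/n$ and $na^2\ge C_3\Lambda$. Moreover, $N=nv\lambda^2/\nu^2\ge nv\ge na^2$.

All the distributions belong to $\cP(r,\alpha)$. Indeed, $\phi=\lambda^{-1/2}e_0$ is a unit eigenfunction of $L_\rho$, we have $f=L_\rho^r\phi$, and $|f|\le a/\sqrt p\le1$ almost surely. Since $y/(1+y)\le y^{1/\alpha}$ for $y\ge0$, Condition \eqref{Cap} follows from
\[
\sum_j\lambda_j^{1/\alpha}\le\lambda^{1/\alpha}+|J|(\zeta/n)^{1/\alpha}\le\lambda^{1/\alpha}+4p\le1 .
\]

In case (b) of the proposition, $\cR_n(\tau)\ge c_1v/5=2\Lambda a^2$, while $\cR_n^*\le\cR_n(0)=a^2$. In case (a), $\cR_n(\tau)\ge a^2/20$. Lemma~\ref{lem:oracle} at $t=C_2\Lambda^{1/(2q)}/\lambda$ then gives
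\[
\Lambda\cR_n^*\le a^2\Big(CC_2^{-2q}+\frac6{C_3}+\frac{20B^2C_2^2c_2}{c_1}\Big)\le\frac{a^2}{40},
\]
if we choose $C_2$ large, then $c_2$ small, and then $C_3$ large. In both cases $\Delta_n(\tau,\Lambda)\ge a^2/40$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

We construct $(\rho_i,f_i)$ and sample sizes $n_i$ inductively, starting from $(\delta_0,0)$. The $n_i$ will grow so fast that $5\sum_i1/\log n_i\le1/100$. At stage $i$, take the background $(\rho_{i-1},f_{i-1})$, a large $n=n_i$, and
\[
p=1/\ell,\qquad \lambda=n^{-3/4},\qquad a^2=\lambda/\ell,\qquad \eta=1/n,\qquad D=\lfloor pn^2\rfloor .
\]
The hypotheses of Proposition~\ref{prop:two} hold, and $v\asymp n^{-1/2}\ell^{-3}$. Let $(\rho_i,f_i)$ be a pair for which (a) or (b) holds for $\tau_n$.

For $\sqrt n\le t\le n$, the background contributes at most $C_*/n$ to $\cR_n(t)$, where $C_*$ depends on the background but not on $n$. To see this, fix one of its finitely many axes with $\lambda_j>0$. On $\{\hat\lambda_j\ge\lambda_j/2\}$ the conditional expectation of its term in \eqref{eq:loss} is $O(t^{-2}+n^{-1})$. On the complement, which has probability $O(1/n)$, it is at most $1+B$.

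In case (a), take $t_i=n$. Lemma~\ref{lem:oracle} gives $\cR_n(t_i)\le(C+C_*)/n$, while $na^2=n^{1/4}/\ell$. In case (b), take $t_i=\sqrt n$. The lemma gives $\cR_n(t_i)+1/n\le2a^2$ for large $n$, while $v/a^2\asymp n^{1/4}/\ell^2$. So if $n_i$ is large enough, then under $(\rho_i,f_i)$
\begin{equation}\label{eq:stage}
\PP\Big(\|f_i-\hat f^{(\tau_n)}\|_{\rho_i}^2\ge20\,n^{1/4}\ell^{-3}\big(\cR_n(t_i)+1/n\big)\Big)\ge\frac15 .
\end{equation}

Stage $i$ moves mass at most $5/\log n_i$ and adds $1/\log n_i$ to the squared $\cH$-norm. Hence $\rho_i$ converges in total variation to a design $\rho$, and $f_i$ converges in $\cH$ to a function $f$ with $\|f\|_\cH\le1$. Let $\delta_i=5\sum_{m>i}1/\log n_m$. Choosing the later sample sizes large enough ensures $(2+B)n_i\delta_i\le1/n_i$ for every $i$.

Samples of size $n_i$ from $(\rho,f)$ and $(\rho_i,f_i)$ can be coupled so that they agree unless a design point falls on a later axis. This happens with probability at most $n_i\delta_i\le1/10$. When the samples agree, passing to $(\rho,f)$ increases \eqref{eq:loss} by an amount in $[0,\delta_i]$. For any realization of the design, the conditional risk at $t_i$ is at most $1+Bt_i/n_i\le1+B$.

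Thus passing to $(\rho,f)$ increases $\cR_{n_i}(t_i)$ by at most $1/n_i$. The loss of $\tau_{n_i}$ still exceeds the threshold in \eqref{eq:stage} with probability at least $1/10$. The claim follows for every $n=n_i$. \qed

\section{Proofs for the upper bounds}\label{sec:proofupper}

Let $\cE$ be the event
\begin{equation}\label{eq:E}
\tfrac12(\Sigma+T^{-1})\le\Sigma_n+T^{-1}\le\tfrac32(\Sigma+T^{-1}).
\end{equation}
By Lemma~\ref{lem:CW}, $\PP(\cE^c)\le n^{-4}$ if $c_0$ is small. The same is true with $\Sigma^{(2)}$ or $\Sigma^{(3)}$ in place of $\Sigma_n$. Define
\[
b_t=\|r_t(K_n)\f\|_n,\qquad \beta_t=\|f-g_t(\Sigma_n)S_n^*\f\|_\rho,\qquad V_t=\frac1n\tr\big(\Sigma\Sigma_ng_t^2(\Sigma_n)\big).
\]
Then $\cR_n(t)=\E(\beta_t^2+V_t)$. The empirical bias $b_t$ is non-increasing in $t$, and the variance $V_t$ is non-decreasing.

\subsection{Bounds for the bias part}

The following lemma is a form of the change-of-norm argument of \cite{CW}.

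\begin{lemma}\label{lem:bias}
There is a variable $Z\ge0$ with $\E Z\le C\varepsilon_n$ such that, on $\cE$ and for all $t\le T$,
\[
\beta_t^2\le C(b_t^2+Z),\qquad b_t^2\le C(\beta_t^2+Z),\qquad \|(I-\Pi)\f\|_n^2\le CZ .
\]
Moreover, $\E\1_\cE b_t^2\le Ct^{-2r}$ for $0<t\le T$.
\end{lemma}

\begin{proof}
Let $f_t\in\cH$ be the projection of $f$ onto the eigenfunctions of $L_\rho$ with eigenvalue at least $1/t$. By \eqref{SC} and $r\le1$,
\[
\|f-f_t\|_\rho^2\le t^{-2r},\qquad \|(\Sigma+t^{-1})^{-1/2}f_t\|_\cH^2\le t^{2-2r},\qquad T^{-1}\|f_T\|_\cH^2\le T^{-(2r\wedge1)} .
\]
Put $Z=\|f-f_T\|_\rho^2+\|\f-S_nf_T\|_n^2+T^{-1}\|f_T\|_\cH^2$, so that $\E Z\le C\varepsilon_n$. Consider
\[
z=f_T-g_t(\Sigma_n)S_n^*\f=r_t(\Sigma_n)f_T-g_t(\Sigma_n)S_n^*(\f-S_nf_T).
\]
Since $\|g_t(\Sigma_n)S_n^*\|_{\mathrm{op}}^2\le Bt$, we have $\|z\|_\cH^2\le2BTZ$. By \eqref{eq:E}, $\|z\|_\rho^2+Z\asymp\|S_nz\|_n^2+Z$. Also $|\beta_t-\|z\|_\rho|\le\sqrt Z$ and $|b_t-\|S_nz\|_n|\le\sqrt Z$. This proves the first two bounds. The third follows from $\|(I-\Pi)S_n\|_{\mathrm{op}}^2\le1/T$.

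Finally, \eqref{Filt} gives $\lambda r_t^2(\lambda)\le Ct^{-2}(\lambda+t^{-1})^{-1}$. On $\cE$ we have $(\Sigma_n+t^{-1})^{-1}\le2(\Sigma+t^{-1})^{-1}$. Hence $\|r_t(K_n)S_nf_t\|_n^2\le Ct^{-2r}$ on $\cE$. Together with $\E\|\f-S_nf_t\|_n^2\le t^{-2r}$, this proves the last claim.
\end{proof}

\subsection{Bounds for the variance part}

Up to constants, the function $t\mapsto V_t$ is determined by the spectrum of $K_n$ and the single number
\[
G=\tr\big(\Sigma\Sigma_n(\Sigma_n+T^{-1})^{-2}\big).
\]

\begin{lemma}\label{lem:var}
On $\cE$ we have $nV_t\asymp d_n(t)+(t/T)^2G$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $\hat u_j$ be the unit eigenvectors of $\Sigma_n$ with $\hat\lambda_j>0$, and put $w_j=\langle\Sigma\hat u_j,\hat u_j\rangle_\cH/\hat\lambda_j$. Then
\[
nV_t\asymp\sum_jw_j(1\wedge t\hat\lambda_j)^2,\qquad G\asymp\sum_jw_j(1\wedge T\hat\lambda_j)^2 .
\]
If $\hat\lambda_j<1/T$, then $1\wedge t\hat\lambda_j=(t/T)(1\wedge T\hat\lambda_j)$. If $\hat\lambda_j\ge1/T$, then $t/T\le1\wedge t\hat\lambda_j$, and $1/3\le w_j\le3$ by \eqref{eq:E}. Summing over both ranges gives the claim.
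\end{proof}

Put $\cN_2=\tr(\Sigma^2(\Sigma+T^{-1})^{-2})$. The role of this quantity in the variance of ridge regression is known \cite{HKZ}. We need the following two-sided version.

\begin{lemma}\label{lem:G}
With probability at least $1-Cn^{-4}$,
\[
1+G\asymp1+\cN_2\asymp1+\hat G_\times\qquad\text{and}\qquad \cN_n(T)\le C(1+\cN(T)).
\]
\end{lemma}

\begin{proof}
Let $M\ge0$ be a deterministic operator with $\|M\|_{\mathrm{op}}\le3T$, and let $\Sigma'$ be the empirical covariance operator of at least $n/4$ design points. The variable $\langle Mk_X,k_X\rangle_\cH$ lies in $[0,3T]$, and $T\log n/n=c_0$. By Lemma~\ref{lem:conc}(i), with probability at least $1-2n^{-4}$,
\begin{equation}\label{eq:trace}
1+\tr(M\Sigma')\asymp1+\tr(M\Sigma).
\end{equation}

Put $R=(\Sigma+T^{-1})^{-1}$, $F=R\Sigma$ and $F_n=R^{1/2}\Sigma_nR^{1/2}$. Let
\[
H=R^{1/2}(\Sigma_n+T^{-1})R^{1/2}=I-F+F_n.
\]
On $\cE$ we have $\frac12\le H\le\frac32$ and $F_n\le\frac32$. Moreover $G=\|F^{1/2}H^{-1}F_n^{1/2}\|_{\mathrm{HS}}^2$. From $I+F_n=H+F$ we get
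\[
F^{1/2}H^{-1}F_n^{1/2}\,(I+F_n)=(I+F^{1/2}H^{-1}F^{1/2})\,F^{1/2}F_n^{1/2}.
\]
Both operators in parentheses lie between $I$ and $3I$. Hence $G\asymp\tr(FF_n)=\tr(\Sigma R^2\Sigma_n)$ on $\cE$, and \eqref{eq:trace} with $M=\Sigma R^2$ gives $1+G\asymp1+\cN_2$. Also $\cN_n(T)\le2\tr(R\Sigma_n)$ on $\cE$, so \eqref{eq:trace} with $M=R$ gives the bound on $\cN_n(T)$.

If \eqref{eq:E} holds for $\Sigma^{(3)}$, then $\frac23R\le R_3\le2R$ and $\|R_3\Sigma R_3\|_{\mathrm{op}}\le2T$. If it also holds for $\Sigma^{(2)}$, then $\|R_3\Sigma^{(2)}R_3\|_{\mathrm{op}}\le3T$. Apply \eqref{eq:trace} to the first block conditionally on the other two, and then to the second block conditionally on the third. This gives
\[
1+\hat G_\times\asymp1+\tr(\Sigma R_3\Sigma^{(2)}R_3)\asymp1+\|\Sigma^{1/2}R_3\Sigma^{1/2}\|_{\mathrm{HS}}^2\asymp1+\cN_2 .
\]
The last step uses that the Hilbert--Schmidt norm is monotone on positive operators.
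\end{proof}

\subsection{A unified oracle inequality}

\begin{proposition}\label{prop:unified}
Let $\Lambda\ge1$, and let $W\ge0$ be a random variable with $\omega:=\E W/(nT^2)\le1$. Suppose that, on an event $\cE'\subseteq\cE$ of probability at least $1-Cn^{-4}$,
\[
G\le C(\Lambda\hat G+1),\qquad \hat G\le C(\Lambda G+1)+W .
\]
Then $\tau=\tau[\hat G]$ satisfies $\cR_n(\tau)\le C\Lambda(\cR_n^*+\varepsilon_n)+C\omega^{r/(r+1)}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:var}, on $\cE'$ and for $t\le T$,
\begin{equation}\label{eq:sandwich}
V_t\le C\Lambda\hat v_t,\qquad \hat v_t\le C\Big(\Lambda V_t+\frac{\log n}n\Big)+\frac{t^2W}{nT^2}.
\end{equation}
Moreover, $\hat v_t$ is non-decreasing and $\hat v_{2t}\le4\hat v_t$. We abbreviate $h_u=h_u(K_n)$ and $r_t=r_t(K_n)$. These matrices and $\Pi$ are commuting contractions.

\textbf{The noise.} On $\cE$, for $u\le T$ and $y\in\mathbb R^n$,
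\[
\|g_u(\Sigma_n)S_n^*y\|_\rho^2\le2\|h_uy\|_n^2+T^{-1}Bu\|y\|_n^2\le(2+B)\|y\|_n^2 .
\]
Also $\tr(\Pi h_u^2)\le B^2d_n(u)$. Apply Lemma~\ref{lem:conc}(ii) conditionally on the design, with $y=5\log n$, and take a union bound over $\TT$. For $\kappa$ large enough we obtain an event $\Omega\subseteq\cE'$ with $\PP(\Omega^c)\le Cn^{-4}$ on which, for all $u\in\TT$,
\begin{equation}\label{eq:noise}
\|\Pi h_u\be\|_n^2\le\frac\kappa4\hat v_u,\qquad \|g_u(\Sigma_n)S_n^*\be\|_\rho^2\le C\Big(V_u+\frac{\log n}n\Big).
\end{equation}
We work on $\Omega$ and fix a deterministic $s\ge0$. Note that $V_{s\vee1}\le V_s+B^2/n$.

\textbf{The bias at $\tau$.} We claim that
\begin{equation}\label{eq:biastau}
b_\tau^2\le C(b_u^2+\hat v_u+Z)\qquad\text{for all }u\in[1,T].
\end{equation}
By rounding $u$ up, it suffices to treat $u\in\TT$. If $u\le\tau$, then $b_\tau\le b_u$. If $u>\tau$, write
\[
r_\tau\f=r_\tau r_u\f+\Pi h_ur_\tau(\Y-\be)+h_ur_\tau(I-\Pi)\f .
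\]
The three terms have norms at most $b_u$, $\frac32(\kappa\hat v_u)^{1/2}$ and $C\sqrt Z$, by \eqref{eq:rule}, \eqref{eq:noise} and Lemma~\ref{lem:bias}. This proves \eqref{eq:biastau}.

Put $t_2=T\wedge\omega^{-1/(2r+2)}\ge1$ and take $u=(s\vee1)\wedge t_2$. Then $b_u^2\le b_s^2\1\{s\le T\}+b_{t_2}^2$. Combining \eqref{eq:biastau}, \eqref{eq:sandwich} and Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:b}
\beta_\tau^2\le C\Lambda\Big(\beta_s^2+V_s+Z+\frac{\log n}n\Big)+C\Big(b_{t_2}^2+\frac{t_2^2W}{nT^2}\Big).
\end{equation}

\textbf{The variance at $\tau$.} If $\tau\le2(s\vee1)$, then \eqref{Filt} gives $V_\tau\le CV_{s\vee1}$. Otherwise $t=\tau/2$ lies in $\TT$, exceeds $s$, and fails the test in \eqref{eq:rule} at some $u\ge\tau$. By \eqref{eq:noise},
\[
b_s\ge b_t\ge\|\Pi h_ur_t\Y\|_n-\|\Pi h_u\be\|_n\ge\tfrac12(\kappa\hat v_u)^{1/2}\ge\tfrac12\hat v_\tau^{1/2}.
\]
In this case $s\le T$, and \eqref{eq:sandwich} gives $V_\tau\le C\Lambda b_s^2$. By Lemma~\ref{lem:bias}, we have in both cases
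\begin{equation}\label{eq:v}
V_\tau\le C\Lambda\big(\beta_s^2+V_s+Z+1/n\big).
\end{equation}

\textbf{Conclusion.} On $\Omega$ the loss is at most $2\beta_\tau^2+C(V_\tau+\log n/n)$. Insert \eqref{eq:b} and \eqref{eq:v}, take expectations, and use Lemma~\ref{lem:bias}. This yields
\[
\E\1_\Omega\|f-\hat f^{(\tau)}\|_\rho^2\le C\Lambda(\cR_n(s)+\varepsilon_n)+C(t_2^{-2r}+t_2^2\omega).
\]
The last bracket is at most $T^{-2r}+2\omega^{r/(r+1)}$. On $\Omega^c$ the loss is at most $2+2BT\|\Y\|_n^2$. Since $\E\|\Y\|_n^4\le C$, the Cauchy--Schwarz inequality bounds this contribution by $CTn^{-2}\le C/n$. Taking the infimum over $s$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:cross}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The rule is invariant under orthogonal transformations of $(K_n,\Y)$, so it is discrepancy-based. Put $\hat G=\cN_n(T)/\Lambda$ and $U=\Sigma_n(\Sigma_n+T^{-1})^{-2}$. Then $G=\tr(\Sigma U)$ and $\cN_n(T)=\tr((\Sigma_n+T^{-1})U)$. On $\cE$ it follows that
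\[
G\le2\cN_n(T)=2\Lambda\hat G,\qquad \cN_n(T)\le\tfrac32\big(G+T^{-1}\tr U\big).
\]
We compute $\tr U$ in an orthonormal eigenbasis $(u_j)$ of $\Sigma$. The indices with $\lambda_j\ge1/(T\Lambda^2)$ contribute at most $T\Lambda^2G$. For the others we use $U\le T^2\Sigma_n$. Hence
\[
\hat G\le3\Lambda G+W,\qquad W=\frac{3T}{2\Lambda}\sum_{\lambda_j<1/(T\Lambda^2)}\langle\Sigma_nu_j,u_j\rangle_\cH .
\]
Since $\sum_{\lambda_j<1/t}\lambda_j\le2\cN(t)/t$, Condition \eqref{Cap} gives
\[
\E W\le3\Lambda^{-3}\cN(T\Lambda^2)\le3LT^{1/\alpha}\Lambda^{-\gamma_\infty}.
\]
So $\omega\le1$ for $n\ge n_0$, and $\omega^{r/(r+1)}\le C\psi_n(\Lambda,\gamma_\infty)\log n$. Proposition~\ref{prop:unified} gives the first claim.

Now assume \eqref{EffRank}, and let $m$ be the number of eigenvalues $\lambda_j\ge1/T$. Then $m\le4\cN_2$ and $\cN(T)\le m+E'(m\vee1)$. By Lemma~\ref{lem:G}, $\cN_n(T)\le C(1+G)$ with probability at least $1-Cn^{-4}$. Apply Proposition~\ref{prop:unified} with $\Lambda=1$ and $W=0$.
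\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
By Lemma~\ref{lem:G}, Proposition~\ref{prop:unified} applies to $\hat G_\times$ with $\Lambda=1$ and $W=0$.
\end{proof}

\appendix
\section{Concentration and coupling inequalities}

\begin{lemma}[{\cite[Theorem 1]{BH}}]\label{lem:BH}
The total variation distance between $\operatorname{Bin}(n,p)$ and the Poisson law with mean $np$ is at most $p$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 8]{CW}}]\label{lem:CW}
Suppose that $\|k_X\|_\cH\le1$. There are absolute constants $c,c',C>0$ such that, for $0<t\le c'n$,
\[
\PP\Big(\big\|(\Sigma+t^{-1})^{-1/2}(\Sigma_n-\Sigma)(\Sigma+t^{-1})^{-1/2}\big\|_{\mathrm{op}}>\tfrac12\Big)\le Ct\,e^{-cn/t}.
\]
\end{lemma}

The last lemma collects standard consequences of Bernstein's inequality and of the Hanson--Wright inequality \cite[Theorems 2.8.4 and 6.2.1]{V}.

\begin{lemma}\label{lem:conc}
Let $y>0$.
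\begin{enumerate}
\item[(i)] Let $\bar\xi$ be the average of $m$ i.i.d.\ variables with values in $[0,K]$ and mean $\mu$. Then $|\bar\xi-\mu|\le\mu/2+CKy/m$ with probability at least $1-2e^{-y}$.
\item[(ii)] Let $\be$ have independent coordinates satisfying \eqref{SubGN}, and let $M$ be a deterministic positive semidefinite matrix. Then $\be^TM\be\le2\tr M+C\|M\|_{\mathrm{op}}\,y$ with probability at least $1-2e^{-y}$, where $C$ depends only on $A$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}
\bibitem{BH} A. D. Barbour and P. Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 1984.
\bibitem{BLLT} P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.
\bibitem{BHRa} G. Blanchard, M. Hoffmann and M. Rei\ss. Early stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 12, 2018.
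\bibitem{BHRb} G. Blanchard, M. Hoffmann and M. Rei\ss. Optimal adaptation for early stopping in statistical inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 6, 2018.
\bibitem{BM} G. Blanchard and P. Math\'e. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. \emph{Inverse Problems} 28, 2012.
\bibitem{BMM} G. Blanchard, P. Math\'e and N. M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.
\bibitem{CW} A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. \emph{J. Mach. Learn. Res.} 22, 2021. Statement numbers refer to the preprint arXiv:2004.08436.
\bibitem{GHW} G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics} 21, 1979.
\bibitem{HMRT} T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 2022.
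\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.} 14, 2014.
\bibitem{Kn} A. Kneip. Ordered linear smoothers. \emph{Ann. Statist.} 22, 1994.
\bibitem{LLS} K. Luo, Y. Li and P. Sur. ROTI-GCV: Generalized cross-validation for right-rotationally invariant data. arXiv:2406.11666, 2024.
\bibitem{NM} M. Nguyen and N. M\"ucke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.
\bibitem{PWT} P. Patil, Y. Wu and R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793, 2024.
\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{St} B. Stankewitz. Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 14, 2020.
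\bibitem{Ste} F. W. Steutel. Note on the infinite divisibility of exponential mixtures. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
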